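\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{The smoothed oracle complexity of\\ robust combinatorial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how often a solver for a combinatorial optimization problem must be called in order to solve the min-max robust counterpart when the scenarios carry Gaussian noise. Let the feasible set be any set of binary vectors of length~$n$ with at most~$k$ ones, and let~$m$ scenarios, $2\le m\le k/\log^4 n$, be drawn independently around any nominal cost vector. We show that $\exp(\Theta(\sqrt{mk\log(n/m)}))$ oracle calls are necessary and sufficient to find an optimal solution with any fixed probability. For fixed~$m$, the complexity thus drops from exponential in the worst case to $\exp(\Theta(\sqrt{n\log n}))$. The upper bound is attained by the branch-and-bound scheme of Bettiol, Buchheim, De Santis and Rinaldi under best-bound node selection. The lower bound holds for all randomized oracle algorithms, and even for approximate solutions. Both bounds extend to perturbations of different nominal scenarios, where they describe the transition to exponential complexity. The main tool is a theorem stating that the Gaussian image of every large set of binary vectors is dense in a ball.
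\end{abstract}

\section{Introduction}

Good solvers are available for many combinatorial optimization problems, but most of them expect a single cost vector. In applications, the costs are often known only through a few observed scenarios, and one looks for a solution that performs well in all of them. It is then natural to ask how much an existing solver helps. Formally, we are given an oracle that solves
\begin{equation}\label{P}\tag{P}
\begin{array}{ll}
\min & c^\top x\\[1ex]
\textnormal{s.t.} & x\in X
\end{array}
\end{equation}
for any~$c\in\R^n$, where the nonempty set $X\subseteq\{0,1\}^n$ is otherwise unknown. For scenarios $c_1,\dots,c_m\in\R^n$, we want to solve the robust counterpart
\begin{equation}\label{R}\tag{R}
\begin{array}{ll}
\min & f(x):=\max_{j=1,\dots,m}\;c_j^\top x\\[1ex]
\textnormal{s.t.} & x\in X,
\end{array}
\end{equation}
whose optimal value we denote by~$f^*$; see~\cite{ABV,KY} for background. An uncertain constant term can be modeled by a variable that equals one throughout~$X$.

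Bettiol, Buchheim, De Santis and Rinaldi~\cite{BBDR} solve~\eqref{R} by branch-and-bound, minimizing~$f$ over $\conv(X)$ by simplicial decomposition to obtain dual bounds. Their method performs well on instances whose scenarios are generated at random around a nominal cost vector. They also show that a random perturbation of the scenarios prevents their decomposition method from cycling when vertices are dropped. They give no bound on the size of the tree, and in the worst case no good bound exists: Buchheim~\cite{B} proved that every oracle algorithm for~\eqref{R} needs exponentially many calls. This leaves open whether randomness in the scenarios makes the problem easier for \emph{every} set~$X$, and whether some other use of the oracle would be much better than branch-and-bound. We answer both questions.

We use the model of smoothed analysis~\cite{ST}. The scenarios are the rows of
\[
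C=\bar C+\sigma G,
\]
where $\bar C\in\R^{m\times n}$ is arbitrary, $m,n\ge2$, and~$G$ is a standard Gaussian matrix, i.e., it has independent $N(0,1)$ entries. Both~$X$ and~$\bar C$ are fixed before~$G$ is drawn. By scaling, we assume $\sigma=1$. Let $\Pi:=I-\frac1m\one\one^\top$ be the projection that subtracts from a vector in~$\R^m$ the average of its entries. The relevant parameters are an integer $1\le k\le n$ and a number $\Gamma\ge0$ such that
\begin{equation}\label{eq:par}
\one^\top x\le k\quad\text{and}\quad\|\Pi\bar Cx\|\le\Gamma\qquad\text{for all }x\in X.
\end{equation}
Vector norms are Euclidean and logarithms are natural. The number~$\Gamma$ measures the systematic disagreement between the scenarios. If they are independent samples around one nominal vector, which is the Gaussian analogue of the spanning tree instances in~\cite{BBDR}, we can take $\Gamma=0$. Set
\[
D:=\Gamma+\sqrt{mk},\qquad H:=D\sqrt{\log(en/D)}.
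\]
Our main result, Theorem~\ref{th:main}, is that for $m\log^2n\le D\le k$ the number of oracle calls needed to solve~\eqref{R} with any fixed probability is $\exp(\Theta(H))$. For $\Gamma=0$, this reads
\[
\exp\Big(\Theta\big(\sqrt{mk\log(n/m)}\big)\Big).
\]
For example, a robust traveling salesman problem with~$N$ cities and a fixed number of such scenarios can be solved exactly with $\exp(O(\sqrt{N\log N}))$ calls to a nominal solver, whatever the nominal distances and however small the noise. At the other end of the range, where~$k$ and~$\Gamma$ are proportional to~$n$, the complexity is $2^{\Theta(n)}$ in spite of the perturbation. The upper bound is attained by branch-and-bound with best-bound node selection and any rule for choosing the branching variable. Up to the constant in the exponent, this method is therefore optimal among all oracle algorithms.

To our knowledge, neither a subexponential upper bound for general~$X$ nor a superpolynomial oracle lower bound for identically distributed Gaussian scenarios was known. The relaxation over $\conv(X)$ can be solved with polynomially many calls~\cite{BK}; see~\cite{BeK} for a first-order method. Beier and V\"ocking~\cite{BV} and R\"oglin and V\"ocking~\cite{RV} obtain polynomial smoothed complexity for problems with a pseudopolynomial algorithm, but an oracle for~\eqref{P} does not provide such an algorithm for~\eqref{R}~\cite{B}. For fixed~$m$, the smoothed number of Pareto optimal solutions is polynomial for every~$X$~\cite{MO,RT}. Our lower bound shows that the oracle cannot be used to list them efficiently.

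The closest results on branch-and-bound are due to Dey, Dubey and Molinaro~\cite{DDM} and to Borst, Dadush, Huiberts and Tiwari~\cite{BDHT}. They prove polynomial tree sizes for random binary programs with a fixed number of constraints, and our way of charging nodes to near-optimal solutions is taken from~\cite{DDM}. Their analyses rely on repairing a solution by flipping individual variables, which is not possible in an arbitrary set~$X$. We replace this step by a statement of independent interest: the Gaussian image of \emph{every} large set of binary vectors is dense in a ball. For the full cube, this is the random subset sum phenomenon~\cite{Bec,Lu}. Theorems of Dvoretzky type apply to general sets, but find a ball in the image of the convex hull; see, e.g.,~\cite{Me}.

In Section~\ref{sec:count}, we prove the density theorem and deduce that the robust optimum is among the $\exp(O(H))$ best solutions for the mean scenario. Section~\ref{sec:bb} applies this to branch-and-bound. The matching lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists the remaining questions.

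\section{Counting the relevant solutions}\label{sec:count}

Let $a:=\frac1m\sum_jc_j$ be the mean scenario. Since $Cx=(a^\top x)\one+\Pi Cx$, we have
\begin{equation}\label{eq:sandwich}
a^\top x\;\le\; f(x)\;\le\; a^\top x+\|\Pi Cx\|.
\end{equation}
All optimal solutions of~\eqref{R} thus belong to
\[
W:=\{x\in X\mid a^\top x\le f^*\}.
\]
Ranking the solutions by an averaged objective is a classical approach to min-max problems~\cite{ABV,HR}, and~$|W|$ determines how far the ranking has to go. Our aim is to bound this number. The starting point is that~$a$ is independent of~$\Pi C$. We will show that any sufficiently large set of solutions, in particular the set of the best solutions for~$a$, is likely to contain a point with $\Pi Cx\approx0$. By~\eqref{eq:sandwich}, such a point bounds~$f^*$ from above.

We use two standard facts~\cite{V}. A standard Gaussian vector in~$\R^q$ has norm larger than $\sqrt q+t$ with probability at most $e^{-t^2/2}$. A subset of a ball of radius~$R$ in~$\R^q$ with pairwise distances larger than~$\varepsilon$ has at most $(1+2R/\varepsilon)^q$ elements, so the ball contains an $\varepsilon$-net of at most this size.

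\subsection{Hitting a single target}

We first consider sets of unit vectors in which no large part is concentrated near a line. The following lemma will be used for both the upper and the lower bound. Its proof follows a partition function along a Brownian motion, a technique known from spin glasses~\cite{CN} and related to stochastic localization~\cite{E}.

\begin{lemma}\label{lem:hit}
Let $S\subset\R^n$ be a finite nonempty set of unit vectors, and let $h,\alpha,\beta>0$ with $\alpha+\beta\le1$. Assume that every probability distribution~$\mu$ on~$S$ with $\max_x\mu(x)\le e^h/|S|$ satisfies
\begin{equation}\label{eq:spread}
\sum_{x,x'\in S}\mu(x)\mu(x')\,(x^\top x')^2\le(1-\alpha-\beta)^2.
\end{equation}
Let $y\in\R^q$, $\varepsilon\in(0,1]$ and $\tau>0$ be such that
\begin{equation}\label{eq:budget}
h\ge\frac{\|y\|^2+q\log(2/\varepsilon^2)}{2\beta}+\frac\tau\alpha.
\end{equation}
If~$G$ is a standard Gaussian $q\times n$ matrix, then with probability at least $1-e^{-\tau}$ some $x\in S$ satisfies $\|Gx-y\|\le\varepsilon\sqrt{2h}$.
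\end{lemma}

\begin{proof}
Let $(B_t)_{t\in[0,1]}$ be a standard Brownian motion in $\R^{q\times n}$ with $B_1=G$. Define
\[
s:=\varepsilon^2+\beta(1-t),\qquad v_x:=B_tx-y,\qquad U_t:=\log\Big(\frac1{|S|}\sum_{x\in S}e^{-\|v_x\|^2/(2s)}\Big).
\]
Let~$\mu_t$ be the distribution on~$S$ with weights proportional to $e^{-\|v_x\|^2/(2s)}$. We write $\langle\cdot\rangle$ for averages with respect to~$\mu_t$ and set $M_t:=\langle v_xx^\top\rangle$. Considering~$U$ as a function of~$t$ and~$B$, and using $\|x\|=1$, we compute
\[
\partial_tU=-\frac{\beta\langle\|v_x\|^2\rangle}{2s^2},\qquad
\nabla_BU=-\frac{M_t}{s},\qquad
\Delta_BU=\frac{\langle\|v_x\|^2\rangle-\|M_t\|_F^2}{s^2}-\frac qs,
\]
where $\|\cdot\|_F$ is the Frobenius norm. It\^o's formula yields
\begin{equation}\label{eq:ito}
dU_t=dZ_t+\Big(\frac{(1-\beta)\langle\|v_x\|^2\rangle-\|M_t\|_F^2}{2s^2}-\frac q{2s}\Big)\,dt,
\end{equation}
where~$Z$ is a continuous local martingale with $Z_0=0$ and quadratic variation $d[Z]_t=s^{-2}\|M_t\|_F^2\,dt$.

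By~\eqref{eq:budget}, we have $U_0\ge-\|y\|^2/(2\beta)>-h$. Let~$t^*$ be the first time with $U_t=-h$, and let $t^*=1$ if there is none. For $t\le t^*$, we have $\mu_t(x)\le e^{-U_t}/|S|\le e^h/|S|$, so that~\eqref{eq:spread} applies to~$\mu_t$. The left-hand side of~\eqref{eq:spread} is $\|\langle xx^\top\rangle\|_F^2$. Hence $\langle(w^\top x)^2\rangle\le1-\alpha-\beta$ for every unit vector~$w$. Applying the Cauchy--Schwarz inequality to each row of~$M_t$, we obtain
\[
\|M_t\|_F^2=\sum_{i=1}^q\max_{\|w\|=1}\big\langle(v_x)_i\,w^\top x\big\rangle^2\le(1-\alpha-\beta)\langle\|v_x\|^2\rangle.
\]
The first numerator in~\eqref{eq:ito} is therefore at least $\alpha\langle\|v_x\|^2\rangle\ge\alpha\|M_t\|_F^2$. Since $\int_0^1dt/s\le\beta^{-1}\log(2/\varepsilon^2)$, integration gives
\begin{equation}\label{eq:int}
U_{t^*}\ge-\frac{\|y\|^2+q\log(2/\varepsilon^2)}{2\beta}+Z_{t^*}+\frac\alpha2[Z]_{t^*}.
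\end{equation}
The process $\exp(-\alpha Z_t-\frac{\alpha^2}2[Z]_t)$ is a nonnegative local martingale starting at one, so its expectation at time~$t^*$ is at most one. By Markov's inequality, $Z_{t^*}+\frac\alpha2[Z]_{t^*}>-\tau/\alpha$ with probability at least $1-e^{-\tau}$. In this event, \eqref{eq:budget} and~\eqref{eq:int} show $U_{t^*}>-h$. Thus $t^*=1$ and $U_1>-h$, so that $\exp(-\|Gx-y\|^2/(2\varepsilon^2))>e^{-h}$ for some $x\in S$.
\end{proof}

\subsection{Arbitrary sets of binary vectors}

A general set of binary vectors does not satisfy~\eqref{eq:spread} after normalization. It may consist of a few tight clusters, each of which is again clustered. However, a large set cannot be clustered on all scales. In the next lemma, distances are Hamming distances.

\begin{lemma}\label{lem:cluster}
Let $A,A'>0$ and $0<\rho\le n$, and let $T\subseteq\{0,1\}^n$ satisfy
\begin{equation}\label{eq:large}
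\log|T|>\rho\log\frac{en}\rho+\frac{2A}\rho+(2+\log_2n)\big(A'+\log(2n+2)\big).
\end{equation}
Then there are $z\in T\cup\{0\}$, an integer $r\ge1$, and a nonempty set $S\subseteq T$ of points at distance exactly~$r$ from~$z$, with the following property: for each $x\in S$, at most $\frac12e^{-A/r-A'}|S|$ points of~$S$ have distance at most~$r/2$ from~$x$.
\end{lemma}

\begin{proof}
Assume the contrary. Let $z_0:=0$, partition~$T$ according to the distance from~$z_0$, and let~$S_0$ be a largest class, with distance~$r_0$. Suppose that $(z_i,r_i,S_i)$ has been defined and $r_i\ge\rho$. By assumption, some $z_{i+1}\in S_i$ has more than $\frac12e^{-A/r_i-A'}|S_i|$ points of~$S_i$ within distance~$r_i/2$. Partition these points according to their distance from~$z_{i+1}$, and let~$S_{i+1}$ be a largest class, with distance $r_{i+1}\le r_i/2$. Then
\[
\log|S_{i+1}|\ge\log|S_i|-A/r_i-A'-\log(2n+2).
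\]
The radii are integers, so after at most $1+\log_2n$ steps we reach an index~$j$ with $r_j<\rho$. We have $\sum_{i<j}1/r_i\le2/\rho$ and $|S_j|\le\binom n{r_j}\le(en/\rho)^\rho$. Together with $|S_0|\ge|T|/(n+1)$, this contradicts~\eqref{eq:large}.
\end{proof}

\begin{theorem}\label{th:dense}
There is an absolute constant~$K_1$ with the following property. Let $T\subseteq\{0,1\}^n$ consist of vectors with at most~$k$ ones, and let~$G$ be a standard Gaussian $q\times n$ matrix. Let $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $\sqrt{k(q+\log(1/\delta))}\le R\le n$. If
\begin{equation}\label{eq:dense}
\log|T|\ge K_1\Big(R\sqrt{\log(en/R)}+\big(q\log(n/\varepsilon)+\log(1/\delta)\big)\log n\Big),
\end{equation}
then, with probability at least $1-\delta$, for all $y\in\R^q$ with $\|y\|\le R$ there is $x\in T$ with $\|Gx-y\|\le\varepsilon$.
\end{theorem}

\begin{proof}
Set $L:=\log(en/R)\ge1$ and $\rho:=R/\sqrt L$, as well as
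\[
\tau:=q\log\frac{17n}\varepsilon+\log\frac2\delta,\qquad A:=160R^2,\qquad A':=10q\log\frac{18n^2}{\varepsilon^2}+20\tau.
\]
Then $\rho\log(en/\rho)\le2R\sqrt L$ and $2A/\rho=320R\sqrt L$, so that~\eqref{eq:dense} implies~\eqref{eq:large} if~$K_1$ is large enough. Let $z,r,S$ be given by Lemma~\ref{lem:cluster} and set $h:=A/r+A'$. As each point has distance zero from itself, we have $e^h\le|S|$ and hence $h\le n$.

We apply Lemma~\ref{lem:hit} to the unit vectors $(x-z)/\sqrt r$, $x\in S$. If $x,x'\in S$ have Hamming distance~$d$, the inner product of their unit vectors is $1-d/(2r)\in[0,1]$. Draw~$x$ and~$x'$ independently from a distribution with weights at most $e^h/|S|$. By the choice of~$S$, we have $d\le r/2$ with probability at most~$\frac12$. The expected squared inner product is thus at most $\frac12+\frac12(\frac34)^2<(\frac9{10})^2$. This proves~\eqref{eq:spread} for $\alpha=\beta=\frac1{20}$.

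The ball of radius~$4R$ around the origin contains an $\frac\varepsilon2$-net of at most $(17n/\varepsilon)^q$ points. For each point~$y'$ of the net, condition~\eqref{eq:budget} holds for the target $y'/\sqrt r$ and the accuracy $\varepsilon/(3n)$. By a union bound, with probability at least $1-\delta/2$ every such~$y'$ admits $x\in S$ with
\[
\|G(x-z)-y'\|\le\sqrt r\cdot\frac\varepsilon{3n}\cdot\sqrt{2h}\le\frac\varepsilon2.
\]
Moreover, with probability at least $1-\delta/2$, we have $\|Gz\|\le\sqrt k\,(\sqrt q+\sqrt{2\log(2/\delta)})\le3R$. If both events occur and $\|y\|\le R$, we choose~$y'$ within distance~$\varepsilon/2$ of $y-Gz$ and obtain $\|Gx-y\|\le\varepsilon$.
\end{proof}

\subsection{The rank of the robust optimum}

Theorem~\ref{th:dense} leaves an error~$\varepsilon$, and we must exclude that this small error lets many further solutions into~$W$. For this, we extend the isolation argument of~\cite{BV,MVV} from the best solution to the $N$-th best one. The probability bound does not depend on~$N$.

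\begin{lemma}\label{lem:iso}
Let the entries of $a\in\R^n$ be independent, with densities bounded by~$\phi$. For $1\le N\le|X|$, let~$v_N$ be the $N$-th smallest of the values $a^\top x$, $x\in X$. Then, for $\varepsilon>0$, the probability that more than~$nN$ points $x\in X$ satisfy $a^\top x\le v_N+\varepsilon$ is at most $2n\phi\varepsilon$.
\end{lemma}

\begin{proof}
Suppose that there are more than~$nN$ such points. Then, for some~$i$, at least~$N$ of them have $x_i=0$ and at least~$N$ have $x_i=1$. Indeed, otherwise at most $n(N-1)$ of them would differ from their coordinatewise majority vector. For $b\in\{0,1\}$, let~$v^{i,b}$ be the $N$-th smallest value of~$a^\top x$ on $\{x\in X\mid x_i=b\}$. Both numbers lie in $[v_N,v_N+\varepsilon]$, so that $|v^{i,1}-v^{i,0}|\le\varepsilon$.

For any fixed~$i$ for which both numbers are defined, $v^{i,1}-v^{i,0}$ equals~$a_i$ plus a function of the other entries of~$a$. It thus lies in $[-\varepsilon,\varepsilon]$ with probability at most $2\phi\varepsilon$. The claim follows by a union bound over~$i$.
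\end{proof}

\begin{theorem}\label{th:rank}
There is an absolute constant~$K_2$ with the following property. Let~$X$ and~$\bar C$ satisfy~\eqref{eq:par}, let $\delta\in(0,1)$, and assume $D_\delta:=\Gamma+\sqrt{k(m+\log(2/\delta))}\le n$. Then, with probability at least $1-\delta$,
\[
\log|W|\le K_2\Big(D_\delta\sqrt{\log(en/D_\delta)}+m\log n\,\log(n/\delta)\Big).
\]
In particular, for fixed~$\delta$ and any $D\le n$, we have $\log|W|=O(H+m\log^2n)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let the rows of $Q\in\R^{(m-1)\times m}$ be an orthonormal basis of~$\one^\perp$, so that $\|Qv\|=\|\Pi v\|$ for all~$v$. Then~$QG$ is a standard Gaussian matrix independent of~$a$. Set $\varepsilon:=\delta/(4n^2)$. Let~$h_0$ be the right-hand side of~\eqref{eq:dense} for $q=m-1$, $R=D_\delta$ and failure probability~$\delta/2$, and let $N:=\lceil(3n/\varepsilon)^me^{h_0}\rceil$. It suffices to show that $|W|\le nN$ with probability at least $1-\delta$, and we may assume $|X|\ge N$.

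We condition on~$a$ and consider~$N$ best solutions for this objective. Their images $-Q\bar Cx$ lie in the ball of radius~$D_\delta$, which contains an $\varepsilon$-net of at most $(3n/\varepsilon)^m$ points. Hence there are a point~$y$ with $\|y\|\le D_\delta$ and a set~$T$ of at least~$e^{h_0}$ of these solutions such that $\|Q\bar Cx+y\|\le\varepsilon$ for all $x\in T$. By Theorem~\ref{th:dense}, with probability at least $1-\delta/2$, some $x\in T$ satisfies $\|QGx-y\|\le\varepsilon$. Then $\|\Pi Cx\|\le2\varepsilon$, and~\eqref{eq:sandwich} gives
\[
f^*\le f(x)\le v_N+2\varepsilon.
\]
The entries of~$a$ are independent, with densities at most $\sqrt{m/(2\pi)}\le n/2$. By Lemma~\ref{lem:iso}, the probability that more than~$nN$ solutions satisfy $a^\top x\le v_N+2\varepsilon$ is at most $2n^2\varepsilon=\delta/2$. This proves the first claim.

For fixed~$\delta$, we have $D\le D_\delta=O(D)$. This yields the second claim if $D_\delta\le n$. Otherwise $H=\Omega(n)$, and it follows from $|W|\le2^n$.
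\end{proof}

\begin{remark}
The proof also covers correlated costs. Let the scenarios be independent samples from $N(\bar c,\Sigma)$, scaled such that $\Sigma\succeq I$, and let $x^\top\Sigma x\le V$ on~$X$. Write $C=\bar C+G$, where~$\bar C$ has independent rows with distribution $N(\bar c,\Sigma-I)$. Then $a$, $Q\bar C$ and~$QG$ are independent, and $\E\|Q\bar Cx\|^2\le mV$ for each $x\in X$. By Markov's inequality, with probability at least $1-\delta$, at least half of the~$N$ best solutions satisfy $\|Q\bar Cx\|^2\le2mV/\delta$. We double~$N$, continue with this half, and apply Lemma~\ref{lem:iso} conditionally on~$\bar C$. Theorem~\ref{th:rank} thus holds with $\Gamma=\sqrt{2mV/\delta}$ and failure probability~$2\delta$.
\end{remark}

\section{Consequences for branch-and-bound}\label{sec:bb}

A node of a branch-and-bound tree corresponds to a set $Y\subseteq X$ obtained by fixing variables. One oracle call suffices to minimize a linear function over~$Y$ or to detect $Y=\emptyset$, since the fixings can be enforced by large objective coefficients. We allow any dual bound $\mathrm{lb}(Y)$ with
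\begin{equation}\label{eq:lb}
\min_{x\in Y}\;a^\top x\;\le\;\mathrm{lb}(Y)\;\le\;\min_{x\in Y}\;f(x).
\end{equation}
If all variables are fixed, the node is evaluated exactly and its solution, if any, is recorded. Under \emph{best-bound node selection}, the algorithm always considers a leaf with the smallest bound. It stops if this bound is at least the value of the best known solution. Otherwise it branches on any variable that is not yet fixed.

The simplest choice in~\eqref{eq:lb} is the left-hand side, which costs one oracle call per node. The minimum of~$f$ over $\conv(Y)$ also satisfies~\eqref{eq:lb}. Algorithm~\texttt{SD} of~\cite{BBDR} approaches it as follows. In iteration~$i$, it computes a minimizer~$x^i$ of~$f$ over the convex hull of the solutions generated so far. The dual solution of this linear program is a probability vector $\lambda^i\in\R^m$, and $c^i:=C^\top\lambda^i$ satisfies $(c^i)^\top v\ge f(x^i)$ for every solution~$v$ generated so far. The oracle then returns a minimizer~$\hat x^i$ of~$c^i$ over~$Y$, and $(c^i)^\top\hat x^i$ is a dual bound.

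By \emph{truncated}~\texttt{SD} we mean the version that uses~$a$ for its initial oracle call, drops no solutions, stops as soon as $f(x^i)-(c^i)^\top\hat x^i\le1$, and reports the best dual bound found. It satisfies~\eqref{eq:lb}, so the truncation does not affect the exactness of the overall algorithm.

\begin{theorem}\label{th:bb}
Fix $\delta\in(0,1)$, and let~$X$ and~$\bar C$ satisfy~\eqref{eq:par} with $D\le n$. With probability at least $1-\delta$, branch-and-bound with best-bound node selection and any bounds satisfying~\eqref{eq:lb} solves~\eqref{R} using $\exp(O(H+m\log^2n))$ nodes. If the bounds are computed from the mean scenario or by truncated~\textnormal{\texttt{SD}}, the same estimate holds for the total number of oracle calls.
\end{theorem}

\begin{proof}
At any time, some leaf contains an optimal solution and thus has a bound of at most~$f^*$. Every node that is branched on therefore has a bound of at most~$f^*$. By~\eqref{eq:lb}, it contains a point of~$W$. Nodes of the same depth are disjoint, and branching only occurs at depths $0,\dots,n-1$. Hence the tree has at most $2n|W|+1$ nodes, and Theorem~\ref{th:rank}, applied with~$\delta/2$, gives the first claim. It remains to count the iterations of truncated~\texttt{SD}.

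Let $B:=1+\max_{x\in X}\|\Pi Cx\|\le1+\Gamma+\sqrt k\,\|G\|_F$. With probability at least $1-\delta/2$, we have $\|G\|_F^2\le2mn/\delta$ and thus $B=n^{O(1)}$. Suppose that $\|\lambda^i-\lambda^j\|\le1/(2B)$ for two iterations $i<j$. Since $\lambda^i-\lambda^j$ is orthogonal to~$\one$, the objectives~$c^i$ and~$c^j$ differ by at most~$\frac12$ on~$X$. Consequently,
\[
(c^j)^\top\hat x^j\ge(c^i)^\top\hat x^j-\tfrac12\ge(c^i)^\top\hat x^i-\tfrac12\ge(c^j)^\top\hat x^i-1\ge f(x^j)-1,
\]
so the method stops in iteration~$j$. As in the classical convergence argument for cutting-plane methods~\cite{K}, the multipliers of all iterations but the last are thus separated. There are at most $(1+4B)^m+1=\exp(O(m\log n))$ iterations per node.
\end{proof}

Note that the algorithm does not need to know $\bar C$, $k$ or~$\Gamma$. The implementation in~\cite{BBDR} uses depth-first search, to which Theorem~\ref{th:bb} does not apply.

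\section{A matching lower bound}\label{sec:lower}

We now show that no oracle algorithm does substantially better. The algorithm may be randomized, may know~$\bar C$ as well as~$C$, and may perform arbitrary computations between its calls. The oracle returns the lexicographically first minimizer. The difficulty is that~$X$ must be chosen before the scenarios are drawn. We thus need a family of solutions that is hard to detect by linear objectives, but still contains the robust optimum for most outcomes of~$G$. Throughout this section, we identify sets with their incidence vectors.

\subsection{Hiding solutions from the oracle}

For a family~$\cC$ of at least two sets, define
\[
\cV:=\{y\cap y'\mid y,y'\in\cC,\ y\ne y'\}\;\cup\;\{y\cup y'\mid y,y'\in\cC,\ y\ne y'\}.
\]
If all sets in~$\cV$ are feasible, an oracle call can test the feasibility of only one member of~$\cC$. The reason is the summability obstruction known from threshold logic~\cite{Mu}.

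\begin{lemma}\label{lem:hide}
Let~$w$ be a weight vector that gives different weights to different sets, and let~$y_w$ be the lightest member of~$\cC$. If $\cS\subseteq\cC$ and $y_w\notin\cS$, then the lightest member of $\cV\cup\cS$ belongs to~$\cV$.
\end{lemma}

\begin{proof}
For $y\in\cS$, we have $w^\top(y\cap y_w)+w^\top(y\cup y_w)=w^\top y+w^\top y_w<2w^\top y$. Hence one of the two sets $y\cap y_w$ and $y\cup y_w$ is lighter than~$y$.
\end{proof}

We will take for~$\cC$ a code with small intersections and for~$\cS$ a sparse random subfamily. In addition, all solutions will share a large block of variables, whose cost differs between the scenarios. The intersections are too small to compensate for this imbalance. The unions pay the nominal cost of two codewords. Among the sets in~$\cS$, however, there is one that cancels the imbalance and pays only once.

\subsection{Construction of the instances}

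Fix $\delta\in(0,1)$ and set $\kappa:=\delta/200$. Fix $\eta>0$ such that $1/\eta$ is an integer with
\begin{equation}\label{eq:eta}
1/\eta\ge9+(44/\kappa^2)^2.
\end{equation}
In this subsection, we assume
\begin{equation}\label{eq:range}
\gamma_0\,m\log^2n\le D\le\gamma_0k,
\end{equation}
where $\gamma_0\in(0,1)$ is a sufficiently small constant depending only on~$\delta$, and that~$n$ is sufficiently large in terms of~$\delta$. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $m$, $k$ and~$\Gamma$. Define
\[
L:=\log\frac{en}D,\quad d:=\Big\lfloor\frac{\kappa D}{22\sqrt L}\Big\rfloor,\quad\ell:=\frac d{\eta^2},\quad\Lambda:=\frac{dL}2,\quad b:=d\sqrt L,\quad M:=\sqrt{2\ell\Lambda}=\frac b\eta.
\]
By~\eqref{eq:range}, we have $D/\sqrt L\to\infty$, and therefore
\begin{equation}\label{eq:b}
\frac{\kappa D}{44}\le b\le\frac{\kappa D}{22},\qquad\Lambda\ge\frac{\kappa H}{88},\qquad m\log n=o(\Lambda),\qquad\sqrt m\le b.
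\end{equation}
The last inequality uses $D\ge\sqrt{mk}$ and $k\to\infty$. Since $L\ge\log(e/\gamma_0)$ and $\kappa D/(44\sqrt L)\le d\le D$, a small enough choice of~$\gamma_0$ ensures
\begin{equation}\label{eq:small}
2\ell\le\frac k2,\qquad\frac{2ed}{\eta^4n}\le e^{-L/2},\qquad\log\frac{en}d\le2L.
\end{equation}

Let~$J$ be a set of $k_0:=\lfloor k/2\rfloor$ variables. We call the other variables \emph{free}; there are at least~$n/2$ of them. Any given $\ell$-set of free variables shares~$d$ or more elements with at most a fraction
\[
\binom\ell d\Big(\frac{2\ell}n\Big)^d\le\Big(\frac{2ed}{\eta^4n}\Big)^d\le e^{-\Lambda}
\]
of all such sets. The greedy construction of Gilbert and Varshamov thus yields a family~$\cC$ of $\lceil e^\Lambda\rceil$ sets of~$\ell$ free variables, any two of which share fewer than~$d$ elements. For a subfamily $\cS\subseteq\cC$ of size $\lceil e^{(1-\eta)\Lambda}\rceil$, we define
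\[
X_\cS:=\{J\cup y\mid y\in\cV\cup\cS\}.
\]

Next, let $p:=\lfloor m/2\rfloor$. Let $\xi\in\R^m$ be the unit vector with $\xi_{2i-1}=-\xi_{2i}=1/\sqrt{2p}$ for $i=1,\dots,p$, and with $\xi_m=0$ if~$m$ is odd. Each column of~$\bar C$ in~$J$ equals $\Gamma\xi/k_0$, and each free column equals~$\theta\one$, where
\[
\theta:=\frac{M+11b}{\ell\sqrt m}.
\]
Then~$X_\cS$ and~$\bar C$ satisfy~\eqref{eq:par}, and all rows of~$\bar C$ agree if $\Gamma=0$. Let $u\in\R^m$ be the sum of the columns of~$C$ in~$J$, and let~$\bar u$ be the average of its entries. The vector of scenario costs of a solution $J\cup y$ is
\begin{equation}\label{eq:cost}
u+\theta|y|\one+Gy.
\end{equation}
Here~$u$ has distribution $N(\Gamma\xi,k_0I)$ and is independent of the free columns of~$G$. We first bound the imbalance of~$u$ from both sides.

\begin{lemma}\label{lem:u}
With probability at least $1-\delta/2$, we have $\|\Pi u\|\le D/\kappa$, and there is a probability vector~$\lambda$, depending only on~$u$, with $\|\lambda\|^2\le2/m$ and $\lambda^\top u-\bar u\ge\kappa D/\sqrt m$.
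\end{lemma}

\begin{proof}
Since $\E\|\Pi u\|^2=\Gamma^2+k_0(m-1)\le D^2$, the first claim fails with probability at most $\kappa^2\le\delta/4$. In each pair $(2i-1,2i)$, let~$\lambda$ put weight~$2/m$ on the index with the larger entry of~$u$. If~$m$ is odd, let $\lambda_m:=1/m$. Then $\|\lambda\|^2\le2/m$ and
\[
\lambda^\top u-\bar u=\frac1m\sum_{i=1}^p|u_{2i-1}-u_{2i}|.
\]
Each difference is normal with mean $\nu:=2\Gamma/\sqrt{2p}$ and standard deviation $s:=\sqrt{2k_0}$. We have $t:=\max\{\nu,s\}\ge D/(4\sqrt m)$. On $[-t/2,t/2]$, the density of the difference is at most $1/(2t)$. This is clear if $t=s$. If $t=\nu$, it follows from $xe^{-x^2/8}/\sqrt{2\pi}\le\frac12$, applied to $x=\nu/s$.

Hence each difference has absolute value below $\delta t/8$ with probability at most~$\delta/8$. By Markov's inequality, with probability at least $1-\delta/4$, at least half of them have absolute value at least $\delta t/8$. As $p\ge m/3$, we then obtain $\lambda^\top u-\bar u\ge\delta t/48\ge\kappa D/\sqrt m$.
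\end{proof}

\begin{lemma}\label{lem:gap}
For every choice of~$\cS$, with probability at least $1-\delta/2-o(1)$, all $y\in\cV$ satisfy
\[
f(J\cup y)\ge\min_{x\in X_\cS}f(x)+\frac b{\sqrt m}.
\]
\end{lemma}

\begin{proof}
We condition on a vector~$u$ with the properties of Lemma~\ref{lem:u} and write
\[
F(y):=\sqrt m\,\big(f(J\cup y)-\bar u\big).
\]
It suffices to show that, with probability $1-o(1)$, we have $F\ge16b$ on~$\cV$ and $F(y)\le15b$ for some $y\in\cS$.

Restricted to the free variables, both $g:=G^\top\one/\sqrt m$ and $g':=G^\top\lambda/\|\lambda\|$ are standard Gaussian vectors. By~\eqref{eq:small}, there are at most $(en/d)^d\le e^{2dL}$ sets of size at most~$d$. The inequalities
\begin{equation}\label{eq:event}
\begin{array}{ll}
|g^\top y|\le3b,\quad|g'^\top y|\le3b & \text{for all sets~$y$ of at most~$d$ free variables},\\[1ex]
g^\top y\ge-M-b & \text{for all }y\in\cC
\end{array}
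\end{equation}
therefore fail with probability at most
\[
4e^{2dL}e^{-9b^2/(2d)}+2e^\Lambda e^{-(M+b)^2/(2\ell)}\le4e^{-5\Lambda}+2e^{-2\eta\Lambda}=o(1).
\]
Assume that~\eqref{eq:event} holds. If~$y$ is the intersection of two different codewords, we average~\eqref{eq:cost} with the weights~$\lambda$. Using $\theta\ge0$ and~\eqref{eq:b}, we find
\[
F(y)\ge\kappa D-\sqrt m\,\|\lambda\|\cdot3b\ge22b-3\sqrt2\,b\ge16b.
\]
For the unions, we average with uniform weights. This shows $F(y)\ge\omega(y):=\sqrt m\,\theta|y|+g^\top y$ for every set~$y$ of free variables. For different codewords~$y$ and~$y'$, \eqref{eq:event} yields
\[
\omega(y)\ge10b,\qquad\omega(y')\ge10b,\qquad\omega(y\cap y')\le\eta^2(M+11b)+3b\le4b.
\]
Hence $F(y\cup y')\ge\omega(y)+\omega(y')-\omega(y\cap y')\ge16b$.

It remains to find a good solution in~$\cS$. For this, we apply Lemma~\ref{lem:hit}, still conditioning only on~$u$. Consider the target
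\[
z:=-\Pi u-\frac{M-3b}{\sqrt m}\,\one.
\]
We have $\|\Pi u\|\le44b/\kappa^2$ by~\eqref{eq:b}. Together with~\eqref{eq:eta}, this gives
\[
\|z\|^2\le(44b/\kappa^2)^2+M^2-6Mb+9b^2\le M^2-5Mb=2\ell\Lambda(1-5\eta).
\]
We use the unit vectors $y/\sqrt\ell$, $y\in\cS$, the target $z/\sqrt\ell$, and the parameters
\[
q=m,\quad h=(1-2\eta)\Lambda,\quad\alpha=\frac\eta2,\quad\beta=1-\eta,\quad\varepsilon=\frac1{2n},\quad\tau=\frac{\eta^2\Lambda}2.
\]
Different unit vectors have inner products in $[0,\eta^2]$, and $e^h/|\cS|\le e^{-\eta\Lambda}$. The left-hand side of~\eqref{eq:spread} is thus at most $\eta^4+e^{-\eta\Lambda}\le\eta^2/4$, as required. By~\eqref{eq:b}, the right-hand side of~\eqref{eq:budget} is at most
\[
\frac{1-5\eta}{1-\eta}\,\Lambda+m\log(8n^2)+\eta\Lambda\le(1-4\eta)\Lambda+\eta\Lambda+\eta\Lambda=h.
\]
With probability $1-e^{-\tau}=1-o(1)$ or more, some $y\in\cS$ therefore satisfies $\|Gy-z\|\le\varepsilon\sqrt{2h\ell}\le1$, where we use $\ell\le n$ and $h\le\log|\cC|\le n$. For this~$y$, the vector~\eqref{eq:cost} is within distance one of $(\bar u+14b/\sqrt m)\one$. Hence $F(y)\le14b+\sqrt m\le15b$.
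\end{proof}

\subsection{The number of oracle calls}

\begin{theorem}\label{th:lower}
For every $\delta\in(0,1)$, there are $\gamma>0$ and~$n_0$ such that the following holds whenever $n\ge n_0$ and $m\log^2n\le D\le k$. For every randomized algorithm making at most $\exp(\gamma H)$ oracle calls, there are~$X$ and~$\bar C$ satisfying~\eqref{eq:par} for which the algorithm returns a point $x\in X$ with
\[
f(x)<f^*+\gamma D/\sqrt m
\]
with probability at most~$\delta$. If $\Gamma=0$, all rows of~$\bar C$ can be chosen equal.
\end{theorem}

\begin{proof}
The assumption implies $\sqrt{mk}\le k/\log n$. If $D>\gamma_0k$, we can thus decrease~$\Gamma$ until $D=\gamma_0k$. This preserves at least a fraction~$\gamma_0$ of both~$D$ and~$H$. We may hence assume~\eqref{eq:range} and use the instances constructed above. We choose~$\cS$ uniformly at random among the subfamilies of the prescribed size, independently of~$G$. Each codeword then belongs to~$\cS$ with probability at most $2e^{-\eta\Lambda}$.

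Lexicographic tie-breaking amounts to a small perturbation of the query that does not depend on the feasible set. We may therefore assume that every query gives different weights to different sets. Fix~$G$ and the random choices of the algorithm. Run the algorithm with the oracle for $\{J\cup y\mid y\in\cV\}$, and let $w_1,\dots,w_N$ be its queries, where $N\le\exp(\gamma H)$. Neither these queries nor the output depend on~$\cS$. With probability at least $1-2(N+1)e^{-\eta\Lambda}$, none of the codewords $y_{w_1},\dots,y_{w_N}$ belongs to~$\cS$, and the output is not of the form $J\cup y$ with $y\in\cS$. By~\eqref{eq:b}, this probability is $1-o(1)$ if~$\gamma$ is small enough.

In this event, Lemma~\ref{lem:hide} shows by induction that the algorithm receives the same answers from the oracle for~$X_\cS$. It thus produces the same output, which is either infeasible or of the form $J\cup y$ with $y\in\cV$. By Lemma~\ref{lem:gap}, the overall probability of returning a feasible point of value less than $f^*+b/\sqrt m$ is at most $\delta/2+o(1)\le\delta$. The same bound then holds for some fixed~$\cS$. Since $b\ge\kappa D/44$, the result follows.
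\end{proof}

\begin{remark}
For $\Gamma=0$, a single oracle call already gives a good approximation. The minimizer~$x$ of~$a$ is independent of~$\Pi G$, so that, given~$x$, the entries of~$\Pi Cx$ are centered normal variables of variance at most~$k$. Hence $f(x)\le f^*+\sqrt{2k\log(m/\delta)}$ with probability at least $1-\delta$. By Theorem~\ref{th:lower}, an error below $\gamma\sqrt k$ already requires $\exp(\Omega(H))$ calls. For fixed~$m$, improving the error of the mean scenario by a sufficiently large constant factor is thus as hard as solving~\eqref{R} exactly, up to the constant in the exponent.
\end{remark}

We can now combine the two bounds.

\begin{theorem}\label{th:main}
Fix $\pi\in(0,1)$. Let~$N^*$ be the smallest number such that some randomized algorithm with at most~$N^*$ oracle calls solves~\eqref{R} with probability at least~$\pi$, for all~$X$ and~$\bar C$ satisfying~\eqref{eq:par}. If~$n$ is sufficiently large, $m\ge2$, and $m\log^2n\le D\le k$, then
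\[
\log N^*=\Theta\Big(D\sqrt{\log(en/D)}\Big),\qquad D=\Gamma+\sqrt{mk},
\]
with constants depending only on~$\pi$. In particular, for $2\le m\le k/\log^4n$ scenarios drawn around a common nominal vector, we have $\log N^*=\Theta\big(\sqrt{mk\log(n/m)}\big)$.
\end{theorem}

\begin{proof}
Since $m\log^2n\le D\le H$, the upper bound follows from Theorem~\ref{th:bb} with $\delta=1-\pi$, by stopping the algorithm when it reaches the stated number of calls. The lower bound is Theorem~\ref{th:lower} with $\delta=\pi/2$. For the last claim, take $\Gamma=0$ and note that $m\le k\le n$ implies $\sqrt{n/m}\le n/\sqrt{mk}\le n/m$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined the oracle complexity of min-max robust optimization with Gaussian scenarios, up to a constant factor in the exponent. When few scenarios are sampled around a common nominal vector, the problem can be solved with subexponentially many calls for every feasible set, but in general not with polynomially many. Systematic disagreement between the scenarios raises the complexity gradually to the exponential level. Throughout the range of Theorem~\ref{th:main}, best-bound branch-and-bound has the optimal exponent, up to a constant factor.

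Several questions remain. Our bounds hold with high probability, and we make no claim about the expected number of calls. For $\Gamma=0$, we have not proved matching bounds when $m>k/\log^4n$. The independence of the mean scenario from the deviations is specific to Gaussian noise, so other distributions will need an additional argument. Finally, the feasible sets of Section~\ref{sec:lower} were designed to be hard. It would be interesting to know which structural properties of~$X$, such as the exchange property of spanning trees, guarantee trees of polynomial size for a fixed number of random scenarios and arbitrary nominal costs.

\end{document}
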